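# Runtime Bounds for Pairwise Comparisons, One Coordinate at a Time

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Cauwet et al. proved lower bounds on the number of generations that differential evolution and particle swarm optimization need to locate an unknown optimum in the unit cube. With population size $\lambda$, their bounds limit the convergence rate to $O(\log\lambda)$ on the sphere function, and to $O(1)$ on arbitrary families of functions when $\lambda$ equals the dimension. We give a short, self-contained proof of their four runtime inequalities, with the same constants. The theory of hyperplane arrangements is replaced by one observation: on the sphere, naming one of $\lambda+1$ alternatives removes a coordinate of the optimum from all the paired comparisons of a generation. For the logarithmic limit on the rate, a single coordinate suffices, and the limit then extends to translates of separable convex functions.

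## Categories and Subject Descriptors

G.1.6 [**Optimization**]: Unconstrained optimization

## General Terms

Theory

## Keywords

Differential Evolution, Particle Swarm Optimization, Parallelism, Lower Bounds

## 1. INTRODUCTION

An evolutionary algorithm can evaluate its whole population at once, so one may hope to save time by enlarging the population. Cauwet et al. [2] showed how far this can go for differential evolution (DE) [10] and particle swarm optimization (PSO) [4]. This note simplifies the proof of their main result, Properties 1 and 2 of [2].

Sections 1.1 and 1.2 fix the problem and the measures of performance. Section 1.3 reviews the earlier proof and the origin of our tools, and Section 1.4 describes the algorithms. All logarithms are natural.

### 1.1 Parallel black-box optimization

The optimum $z$ is an unknown point of $\mathcal D=(0,1)^D$. A *family* assigns to each $z\in\mathcal D$ a function $f_z:\mathbb R^D\to\mathbb R$ whose unique minimizer is $z$. Allowing several functions for the same $z$ can only increase the worst-case runtime. The *sphere family* is

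$$f_z(x)=\varphi(\|x-z\|^2),\qquad \varphi \text{ strictly increasing}.$$

Time is measured in generations of $\lambda$ simultaneous evaluations. As in the pseudo-code of [2], the initial population is generation 1. All random draws are collected in a *seed*, whose law does not depend on $z$. We write $x_n$ for the point returned after $n$ generations.

### 1.2 Convergence rate

For $\epsilon>0$ and $0\le\delta<1$, the *runtime* $n_{\epsilon,\delta}$ is the least $n\ge1$ such that

$$\mathbb P(\|x_n-z\|\le\epsilon)\ge1-\delta\quad\text{for every } z\in\mathcal D. \tag{1}$$

The algorithm has *convergence rate* $C_{\lambda,D}$ if, for every $z$, almost surely,

$$\frac1n\log\|x_n-z\|\longrightarrow -C_{\lambda,D}.$$

Statements about rates assume that this limit exists and that $(z,x)\mapsto f_z(x)$ and the rules of the algorithm are Borel measurable. The speed-up in [2] is this rate, up to normalization.

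### 1.3 Branching factor

The *branching factor* is the number of ways in which one generation can turn out, given the past. Teytaud and Gelly [11] converted it into a runtime bound by a packing argument. Fournier and Teytaud [3] estimated it for evolution strategies through VC-dimension and sign patterns.

The proof in [2] quotes the theorem of [11] and attaches a bisecting hyperplane to each paired comparison. It bounds the number of cells of the resulting arrangement by $\sum_{i\le D}\binom\lambda i$ using Zaslavsky's theorem [12], then relaxes this sum to $(\lambda+1)^D$. The cell count can also be obtained from the classical recursion that inserts hyperplanes one by one [6, Section 6.1].

We keep the packing argument of [11] and prove it in full. The rest is replaced by Lemma 1, which produces one factor $\lambda+1$ per coordinate. It uses only the ordering of the real line, with no cells, general position or binomial sums. It also covers ties, which a count of open cells leaves out.

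The inequality in Lemma 1 is classical, and its proof adapts ideas from other fields. Turning inequalities into bounds on one variable is the first step of Fourier–Motzkin elimination [7, Section 12.2]. Splitting into cases according to the tightest bound is used in linear quantifier elimination [5]. Aschenbrenner et al. [1, Theorem 5.7] count one variable at a time to obtain polynomial bounds in a much more general, model-theoretic setting. The one-dimensional count in Section 3 is familiar from parallel search; see Snir [8]. Our contribution is to apply these ideas to the bounds of [2]. None of the cited results is assumed below.

### 1.4 Differential evolution and particle swarm optimization

Both algorithms have the following form.

> **Algorithm 1.** Paired comparisons on a function $f$, with a flag $\mathit{best}\in\{0,1\}$.
>
> 1. *Generation 1.* Draw $p_1,\dots,p_\lambda$. If $\mathit{best}=1$, let $g$ be a best $p_i$.
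> 2. *Generations $2,\dots,n$.* Without calling $f$, compute trial points $q_1,\dots,q_\lambda$ from the seed and the points held at the end of earlier generations. Then, for $i=1,\dots,\lambda$: if $f(q_i)<f(p_i)$, set $p_i\leftarrow q_i$; if moreover $\mathit{best}=1$ and $f(p_i)<f(g)$, set $g\leftarrow p_i$.
> 3. If $\mathit{best}=0$, let $g$ be a best $p_i$. Return $x_n=g$.

In DE, $q_i$ comes from mutation and crossover; DE/rand has $\mathit{best}=0$ and DE/best has $\mathit{best}=1$. In PSO, $\mathit{best}=1$, $q_i$ is the new position of particle $i$, and $p_i$ is its best position so far. Its velocity is determined by the seed and the earlier points. When $\mathit{best}=1$, each generation ends with $g$ equal to a best $p_i$.

The formulas for the trial points play no role, so the results hold for all parameter values.

**Outline of this paper.** Section 2 contains the whole proof of the bounds of [2]. Section 3 is an optional shortcut to the logarithmic limit.

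## 2. MATHEMATICAL ANALYSIS

An algorithm with few possible answers cannot find many well-separated optima.

**THEOREM 1** (after [11]). *Let $Z\subset\mathcal D$ be a finite set with mutual distances greater than $2\epsilon$. Suppose that, for each seed, $x_n$ takes at most $M$ values as $z$ ranges over $Z$. Then Eq. 1 implies $(1-\delta)|Z|\le M$.*

PROOF. A point lies within $\epsilon$ of at most one member of $Z$. So, for each seed, $\|x_n-z\|\le\epsilon$ holds for at most $M$ members $z$ of $Z$. By Eq. 1, the expected number of such members is at least $(1-\delta)|Z|$. □

With branching factor $K$ one may take $M=K^n$, which gives the branching factor theorem quoted in [2]. That statement allows distances equal to $2\epsilon$. In an open domain this makes no difference, since $Z$ can be dilated slightly.

A *linear test* on $\mathbb R^d$ is a condition $h(z)>0$ or $h(z)\ge0$, with $h$ affine and possibly constant. The *outcome* of a list of tests at $z$ is the list of their truth values.

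**LEMMA 1.** *A list of $\lambda$ linear tests on $\mathbb R^d$ has at most $(\lambda+1)^d$ outcomes.*

PROOF. For $d=0$ there is one outcome. For $d\ge1$, write $z=(y,t)$ with $t\in\mathbb R$. Negating a test does not change the number of outcomes. We may therefore assume that each test involving $t$ is a lower bound, $t>a_j(y)$ or $t\ge a_j(y)$, with $a_j$ affine. For fixed $y$, these bounds define nested half-lines.

Label $z$ with the index $i$ of a strongest bound that it satisfies, or with $0$ if it satisfies none. Under label $0$, every bound fails. Under label $i\ne0$, bound $j$ holds exactly when bound $i$ implies it, that is, when

$$a_i(y)\ge a_j(y),$$

with $>$ in place of $\ge$ if bound $j$ is strict and bound $i$ is not.

Thus, for each of the at most $\lambda+1$ labels, the outcome is given by $\lambda$ linear tests on $y$ alone. By induction, each label accounts for at most $(\lambda+1)^{d-1}$ outcomes. □

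**LEMMA 2.** *Put $W=(\lambda+1)^D$ for the sphere family, or $W=2^\lambda$ for any family. Put $K=W$ for DE/rand, and $K=\lambda W$ for DE/best and PSO. For each seed, $x_n$ takes at most $K^n$ values as $z$ ranges over $\mathcal D$.*

PROOF. Fix the seed. Record the outcome of the $\lambda$ paired comparisons of each generation after the first. Also record an index $i$ with $g=p_i$: after each generation if $\mathit{best}=1$, and only at the end otherwise. The record so far determines the points $p_i,q_i$ compared next, and the full record determines $x_n$.

Given the record so far, the next comparisons have at most $W$ outcomes. For $W=2^\lambda$ this is immediate. For the sphere family it follows from Lemma 1, because

$$f_z(q_i)<f_z(p_i)\iff 2\langle q_i-p_i,z\rangle+\|p_i\|^2-\|q_i\|^2>0.$$

Since $\lambda\le W$, there are at most $\lambda W^{n-1}\le W^n$ records if $\mathit{best}=0$, and at most $\lambda^nW^{n-1}\le(\lambda W)^n$ if $\mathit{best}=1$. □

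The next two statements are Eqs. 10–13 of [2]. From now on, $m=\lceil1/(2\epsilon)\rceil$.

**PROPERTY 1** (RUNTIME OF DE/RAND). *On the sphere family,*

$$n_{\epsilon,\delta}\ge\frac{\log(1-\delta)}{D\log(\lambda+1)}+\frac{\log m}{\log(\lambda+1)}. \tag{2}$$

*On any family, if $\lambda=D$,*

$$n_{\epsilon,\delta}\ge\frac{\log(1-\delta)}{\lambda\log2}+\frac{\log m}{\log2}. \tag{3}$$

**PROPERTY 2** (RUNTIME OF PSO AND DE/BEST). *On the sphere family,*

$$n_{\epsilon,\delta}\ge\frac{\log(1-\delta)+D\log m}{\log\lambda+D\log(\lambda+1)}. \tag{4}$$

*On any family, if $\lambda=D$,*

$$n_{\epsilon,\delta}\ge\frac{\log(1-\delta)}{\log\lambda+\lambda\log2}+\frac{\log m}{1+\log2}. \tag{5}$$

PROOF OF BOTH PROPERTIES. Since $2\epsilon(m-1)<1$, the interval $(0,1)$ contains $m$ points more than $2\epsilon$ apart. Let $Z$ be the corresponding grid of $m^D$ points. By Theorem 1 and Lemma 2, Eq. 1 implies $(1-\delta)m^D\le K^n$. Hence

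$$n_{\epsilon,\delta}\ge\frac{\log(1-\delta)+D\log m}{\log K}.$$

Take $K=(\lambda+1)^D$, $2^\lambda$, $\lambda(\lambda+1)^D$ and $\lambda2^\lambda$ in turn. This gives Eqs. 2–5, using $\log\lambda\le\lambda$ in the second term of Eq. 5. □

**Remarks:** Lemma 2 also bounds the rate. Fix a seed and $c>(\log K)/D$. The optima $z$ with $\|x_n-z\|\le e^{-cn}$ are covered by $K^n$ cubes of side $2e^{-cn}$, and the total volumes are summable over $n$. By the Borel–Cantelli lemma, almost every $z$ satisfies this inequality only finitely often. By Fubini's theorem, there is a $z$ for which this is so almost surely. Thus $C_{\lambda,D}\le(\log K)/D$, and for all three algorithms

$$C_{\lambda,D}\le\log(\lambda+1)+\frac{\log\lambda}{D}\quad\text{on the sphere family}, \tag{6}$$

$$C_{\lambda,\lambda}\le1+\log2\quad\text{on any family}. \tag{7}$$

These give Eqs. 14 and 15 of [2].

## 3. LOGARITHMIC SPEED-UP FROM A SINGLE COORDINATE

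If only the logarithmic limit is wanted, even Lemma 1 can be skipped. It is enough to hide one coordinate of the optimum, and the comparisons need not be linear. Below, $x^{(k)}$ is coordinate $k$ of $x$.

**PROPERTY 3** (SEPARABLE CONVEX FUNCTIONS). *Let $f_z(x)=\sum_{k=1}^D\psi_k(x^{(k)}-z^{(k)})$, where each $\psi_k:\mathbb R\to\mathbb R$ is convex with unique minimizer $0$. Put $L=\lambda+1$ for DE/rand, and $L=2\lambda+1$ for DE/best and PSO. Then*

$$n_{\epsilon,\delta}\ge\frac{\log(1-\delta)+\log m}{\log L},\qquad C_{\lambda,D}\le\log L.$$

PROOF. Fix the seed and every coordinate of $z$ except $t=z^{(D)}$. For fixed $p$ and $q$, the difference $f_z(p)-f_z(q)$ is a constant plus $\psi_D(p^{(D)}-t)-\psi_D(q^{(D)}-t)$. By convexity it is monotone in $t$. So, for fixed $p_i,q_i$, the outcome of the paired comparisons changes at most $\lambda$ times as $t$ increases.

If $\mathit{best}=1$, the new $g$ is the first best entry of the list $(g,q_1,\dots,q_\lambda)$. The values of $t$ that select a given entry form an intersection of half-lines, hence an interval. So the selected entry also changes at most $\lambda$ times.

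Each generation after the first therefore has at most $L$ continuations. The one remaining choice of $g$, initial or final, has at most $\lambda\le L$ possibilities. Hence $x_n$ takes at most $L^n$ values along the line. Apply Theorem 1 to $m$ points of the line, and repeat the argument of the Remarks with intervals in place of cubes. □

Strictly increasing transformations preserve comparisons, so Property 3 covers the sphere family. For DE/best and PSO it improves Eq. 6 when $\lambda\ge2^D$. It does not replace Section 2, because Eqs. 2 and 4 have a better dependence on $\delta$ when $D>1$.

## 4. CONCLUSION

The runtime bounds of [2] follow from two elementary facts. On the sphere, the paired comparisons of a generation can be described by one of $\lambda+1$ labels per coordinate. For a fixed seed, each description of a run finds at most one point of a well-separated grid. This gives the original inequalities for every precision and confidence level, with ties and with the initial and final selections of the best point accounted for.

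We have proved the logarithmic limit for the sphere and for translates of separable convex functions. For arbitrary families we obtain, like Properties 1 and 2 of [2], only the bounds that come from $2^\lambda$ outcomes per generation.

**Further work.** The proof ignores how trial points are generated, so it cannot tell whether DE or PSO attains these limits. That question, raised in [2], is not settled here. One may also ask which smooth convex functions beyond the separable ones admit the argument of Section 3, for instance among the classes studied in recent work on comparison oracles [9].
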